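\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\CP}{C_{\mathrm P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\MoM}{MoM}

\title{Wasserstein Cross-Validation at the Parametric Rate\\ on Smooth Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ambient smoothing, latent smoothing, and other generators give competing estimates of a distribution on a data manifold. Measuring their Wasserstein errors from data suffers from the curse of dimensionality. We prove that the errors can nevertheless be compared at the parametric rate. Let the target have a smooth positive density on an unknown compact connected smooth manifold without boundary, and suppose that a bound on its regularity is given. For $K$ arbitrary candidates with finite second moments and $N$ independent validation points, with $\log K=o(N)$, we construct a cross-validation score. With any prescribed probability below one, its minimizer has $W_2$ error at most $1+o(1)$ times the smallest error among the candidates, plus $O(\sqrt{\CP\log(2K)/N})$. Here $\CP$ is the Poincar\'e constant of the target, and no constant depends on the ambient dimension. The main tool is an approximate law of cosines for $W_2$ in which one of the three measures is arbitrary. On spheres, we show that the rate $N^{-1/2}$ is optimal and that, in dimension five or more, minimizing the held-out transport cost does not attain it. The selection rule is not claimed to be computationally efficient.
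\end{abstract}

\section{Introduction}\label{sec:intro}

Many high-dimensional data sets are modeled as samples from a probability measure $\mu$ carried by a manifold $M\subset\R^D$ of small dimension $m$. A training sample gives rise to many estimates of $\mu$. One can add Gaussian noise to the observations, add it to their latent codes and then decode, or fit a generative network. Each choice of method, bandwidth, and representation produces a measure $\nu$, whose error is $W_2(\nu,\mu)$.

\citet{lee2026} bound this error for ambient and latent Gaussian smoothing. Quadratic surrogates of their bounds yield bandwidth rules and a criterion for preferring latent noise. As they point out, the criterion does not order the true errors. It also involves quantities that depend on the unknown target, such as the error of the unsmoothed sample. This leaves the question that a user of these methods has to answer: \emph{which candidate is actually closest to $\mu$, and how much data does it take to find out?}

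The obvious procedure is to set aside $N$ points and choose the candidate closest to their empirical measure. For $m\ge3$, that measure is itself at distance of order $N^{-1/m}$ from $\mu$. Replacing it by a better estimate does not remove the dependence on $m$, because even the single number $W_2(\nu,\mu)$ can only be estimated at a rate that deteriorates with $m$ (Theorem~\ref{thm:limits}).

We show that this obstruction disappears when errors are compared. Suppose that $\mu$ has a smooth positive density on a compact connected smooth manifold without boundary, with regularity bounded by a given number $L$. Let $\nu_1,\dots,\nu_K$ be any measures with finite second moments, chosen independently of the validation sample. Our rule selects an index $\hat\jmath$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
W_2(\nu_{\hat\jmath},\mu)\le(1+\varepsilon)\min_{j\le K}W_2(\nu_j,\mu)
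+C_0\sqrt{\frac{\CP(\mu)\log(3K/\delta)}{N}},
\end{equation}
provided that $N/\log(3K/\delta)$ exceeds a threshold depending on $L$. The constant $C_0$ is absolute, and $\varepsilon\to0$ as that ratio grows. The candidates may be atomic, may leave the manifold, and may come from any trained decoder. The leading constant is important here. A guarantee up to a fixed factor could not tell apart two bandwidths whose errors differ by a few percent.

The model for our argument is least-squares cross-validation. In a Hilbert space,
\[
\|\nu-\mu\|^2=\|\nu-\mu_0\|^2-2\langle\nu-\mu_0,\mu-\mu_0\rangle+\|\mu-\mu_0\|^2 .
\]
The first term on the right is known, the second is linear in $\mu$, and the third is hard to estimate but is the same for every $\nu$. Wasserstein space is not flat, and an atomic $\nu$ has no smooth transport potential around which to linearize. We prove that the identity still holds, up to a small relative error, when $\mu_0$ and $\mu$ are regular and close to each other. Nothing is required of $\nu$ beyond a second moment. A separate testing argument supplies a pilot $\mu_0$ that is as accurate as the best candidate, up to a constant factor and a parametric remainder.

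\subsection{Summary of Contributions}
\begin{itemize}
\item For every target satisfying a Poincar\'e inequality, we select among arbitrary candidates within a factor of three in $W_2$, with a parametric remainder (Theorem~\ref{thm:three}).
\item We prove an approximate law of cosines for two nearby regular measures, on possibly different manifolds, and an arbitrary third measure (Theorem~\ref{thm:cosine}).
\item For regular targets, we estimate all squared errors up to one common offset and obtain \eqref{eq:intro} (Theorem~\ref{thm:main}). This gives data-driven choices of bandwidth and representation with guarantees on the true error (Corollary~\ref{cor:families}).
\item On spheres, we show that the rate $N^{-1/2}$ cannot be improved. For $m\ge5$, neither the held-out transport cost nor any estimate of an individual error attains it (Theorem~\ref{thm:limits}).
\end{itemize}

\subsection{Related Work}

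\paragraph{Estimation in Wasserstein Distance.}
Rates for the empirical measure are governed by the intrinsic dimension \citep{weed2019}. Smoothness improves them, on a cube \citep{nilesweed2022minimax} and on an unknown manifold \citep{divol2022}, but the exponents still depend on the dimension. The same is true for estimating a transport distance \citep{nilesweed2022spiked,kato2026}. The poor behavior of empirical transport costs as training criteria was noted by \citet{arora2017} and \citet{bellemare2017}. We estimate neither the target nor its distance to a candidate at the parametric rate. We estimate only differences of squared distances.

\paragraph{Cross-Validation and Selection by Testing.}
Under $L^2$ loss, cross-validation is asymptotically optimal \citep{hall1983,stone1984} and hold-out selection satisfies oracle inequalities \citep{wegkamp1999}. Theorem~\ref{thm:main} is a counterpart for $W_2$. For total variation and Hellinger loss, pairwise tests give selection within a constant factor \citep{yatracos1985,devroye2001,birge2006}. Related constructions apply to $W_1$, which is a supremum of linear functionals \citep{bai2019,baraud2021}. The distance $W_2$ has no such form. Theorem~\ref{thm:three} uses Birg\'e's way of combining tests, with a test built from the classical interpolation of Kantorovich potentials \citep[Chapter~7]{villani2009}.

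The closest selection result for quadratic transport that we know of is due to \citet{vacher2022}. They choose among transport potentials by evaluating the semi-dual objective on held-out data. Their guarantee concerns the error of the map, assumes smooth strongly convex potentials, and loses a factor depending on the condition number. To our knowledge, no earlier oracle inequality for $W_2$ has leading constant one and a parametric remainder for arbitrary candidates.

\paragraph{Linearization of Optimal Transport.}
The approximation of $W_2$ by a negative Sobolev norm is well established \citep{peyre2018,ambrosio2019,goldman2021}. Our proof uses its standard tools, a Poisson equation and the flow of \citet{moser1965}. Separating normal displacement from density error is also central to \citet{divol2022}. \citet{manole2024} bound the remainder of the first-order expansion of $W_2^2$ from above and below, within constant factors, when the Brenier potential is smooth and strongly convex. For selection we need the remainder to be essentially the same for all candidates, including singular ones. Theorem~\ref{thm:cosine} provides this.

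\subsection{Organization of the Paper}
Section~\ref{sec:setup} defines the regularity class and the selection problem. Section~\ref{sec:main} states the upper bounds, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:spheres} gives lower bounds through examples on spheres. Routine geometric estimates are in the appendix.

\section{Problem Setup and Geometric Foundations}\label{sec:setup}

\paragraph{Wasserstein Distance and Poincar\'e Constant.}
Let $\cP_2$ be the set of probability measures on $\R^D$ with finite second moment. The distance $W_2$ always uses the ambient cost $|x-y|^2$. The Poincar\'e constant $\CP(\mu)$ is the least constant such that
\[
\Var_\mu F\le\CP(\mu)\int|\nabla F|^2\,d\mu
\qquad\text{for all }F\in C^1(\R^D)\cap L^1(\mu).
\]
If $\mu$ has a smooth positive density on a compact submanifold $M$, the same inequality holds on $H^1(M)$ with the intrinsic gradient. To see this, extend smooth functions constantly in the normal directions and use density.

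\paragraph{Submanifold Geometry and Regularity.}
The reach of $M$ is the largest radius within which the nearest-point projection $\pi$ onto $M$ is unique \citep{federer1959}. We write $P_y$ and $P_y^\perp$ for the orthogonal projections onto the tangent space $T_yM$ and the normal space $N_yM$. The following class is of the type used by \citet{aamari2019}.

\begin{definition}[Regular targets]\label{def:class}
For $L\ge1$, the class $\cC_L$ consists of the probability measures $\mu=\rho\,\mathrm{vol}_M$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $M\subset\R^D$ is a compact connected smooth submanifold without boundary, of dimension $1\le m\le L$ and reach at least $1/L$.
\item For each $y\in M$ there is a smooth map $\Psi_y:\{\xi\in T_yM:|\xi|<1/L\}\to N_yM$ with $\Psi_y(0)=0$ and $D\Psi_y(0)=0$. Its first three derivatives have operator norm at most $L$. The graph $\{y+\xi+\Psi_y(\xi)\}$ lies in $M$ and contains $M\cap B(y,1/(2L))$.
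\item $\rho$ is smooth, $1/L\le\rho\le L$, and $|\nabla\rho|,\ \|\nabla^2\rho\|_{\mathrm{op}}\le L$.
\end{enumerate}
\end{definition}

The classes increase with $L$. Every smooth positive probability density on a compact connected smooth submanifold without boundary, of positive dimension, belongs to one of them.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $L$, and $C_0$ denotes an absolute constant. They may change from line to line and never depend on $D$. For $\mu\in\cC_L$, Appendix~\ref{app:geometry} verifies the following facts.
\begin{enumerate}[label=(G\arabic*)]
\item For $y\in M$ and $0<r\le1$, $cr^m\le\mu(B(y,r))\le Cr^m$. The diameter of $M$ is at most $C$, and the geodesic distance satisfies $d_M(y,y')\le C|y-y'|$.
\item For $y,y'\in M$, $|P_y^\perp(y'-y)|\le C|y'-y|^2$.
\item On $\{z:\dist(z,M)<c\}$, the first two derivatives of $\pi$ are bounded by $C$, and $\|D\pi(z)-P_{\pi(z)}\|_{\mathrm{op}}\le C\dist(z,M)$.
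\item $c\le\CP(\mu)\le C$. If $\chi$ is smooth and $\int\chi\,d\mu=0$, the solution of $-\dv(\rho\nabla u)=\chi\rho$ with $\int u\,d\mu=0$ satisfies $\|u\|_{C^2}\le C\|\chi\|_{C^{1/2}}$.
\end{enumerate}

\paragraph{Candidates and Validation Data.}
We are given $\nu_1,\dots,\nu_K\in\cP_2$ and independent observations $Z_1,\dots,Z_N\sim\mu$. The candidates are deterministic. If they were trained on independent data, we condition on those data. Write
\[
e_j:=W_2(\nu_j,\mu),\qquad e_*:=\min_{j\le K}e_j .
\]

We estimate integrals by the median of means. Given $\ell\ge1$ and $N'\ge9\ell$ observations, form $\lceil8\ell\rceil$ disjoint blocks of the largest possible equal size. Let $\MoM(F)$ be a median of the block averages of $F$. Chebyshev's and Hoeffding's inequalities give, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:mom}
\Big|\MoM(F)-\int F\,d\mu\Big|\le9\sqrt{\ell\,\Var_\mu F/N'} ;
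\end{equation}
see \citet{lugosi2019}.

\section{Main Theoretical Bounds}\label{sec:main}

The first result needs no manifold structure. We will use it to construct a pilot.

\begin{theorem}[Selection within a factor of three]\label{thm:three}
Let $\ell\ge1$ and $N\ge9\ell$. There is a rule, depending only on the candidates, on $\ell$, and on the validation sample, with the following property. For every $\mu\in\cP_2$ with $\CP(\mu)<\infty$, its output $j^\circ$ satisfies
\[
e_{j^\circ}\le3e_*+C_0\sqrt{\CP(\mu)\,\ell/N}
\]
with probability at least $1-(K-1)e^{-\ell}$.
\end{theorem}

To replace three by one, we need an analogue of the Hilbert inner product. Fix a pilot $\mu_0\in\cC_L$ on a manifold $M_0$, and let $\pi$ be the projection onto $M_0$. We associate three functions with each $\nu\in\cP_2$.
\begin{itemize}
\item \emph{Mean displacement.} Fix any optimal coupling $(X,Y)$ of $(\nu,\mu_0)$, and set $b_\nu(y):=\E[X-Y\mid Y=y]\in\R^D$.
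\item \emph{Tangential potential.} Let $h_\nu\in H^1(M_0)$ be the unique function with $\int h_\nu\,d\mu_0=0$ and
\begin{equation}\label{eq:helmholtz}
\int\langle\nabla h_\nu,\nabla\psi\rangle\,d\mu_0=\int\langle b_\nu,\nabla\psi\rangle\,d\mu_0
\qquad\text{for all }\psi\in H^1(M_0).
\end{equation}
\item \emph{Test function.} Choosing Borel versions of $b_\nu$ and $h_\nu$, set
\begin{equation}\label{eq:Phi}
\Phi_\nu(z):=h_\nu(\pi(z))+\big\langle b_\nu(\pi(z)),\,z-\pi(z)\big\rangle
\end{equation}
when $\dist(z,M_0)<1/L$, and set $\Phi_\nu(z):=0$ otherwise.
\end{itemize}
These functions depend only on $\nu$ and $\mu_0$. The first term of $\Phi_\nu$ responds to an error in the pilot's density. The second responds to an error in the position of its manifold.

\begin{theorem}[Approximate law of cosines]\label{thm:cosine}
There are $w_L>0$ and $C$, depending only on $L$, with the following property. Let $\mu_0,\mu\in\cC_L$ satisfy $w:=W_2(\mu_0,\mu)\le w_L$. Then for every $\nu\in\cP_2$, with $a:=W_2(\nu,\mu_0)$,
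\begin{equation}\label{eq:cosine}
\Big|W_2^2(\nu,\mu)-\Big(a^2-2\int\Phi_\nu\,d\mu+w^2\Big)\Big|
\le Cw^{1/(2L+4)}(a+w)^2
\end{equation}
and
\begin{equation}\label{eq:variance}
\Var_\mu\Phi_\nu\le20\,\CP(\mu)\,a^2 .
\end{equation}
\end{theorem}

The error in \eqref{eq:cosine} is relative, so the expansion is informative however small the three distances are. The variance in \eqref{eq:variance} also shrinks with the candidate's distance from the pilot. This is why the remainder in \eqref{eq:intro} is of order $N^{-1/2}$ and not $N^{-1/4}$.

\paragraph{The Cross-Validation Rule.}
Fix $L$ and $\delta\in(0,1)$, and put $\ell:=\log(3K/\delta)$. Enumerate a countable $W_2$-dense subset of $\cC_L$. Let $\Pi(\nu)$ be its first member whose distance from $\nu$ is at most $1/N+\inf_{\mu'\in\cC_L}W_2(\nu,\mu')$. For every $\mu\in\cC_L$, the triangle inequality gives
\begin{equation}\label{eq:projection}
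W_2(\Pi(\nu),\mu)\le2W_2(\nu,\mu)+1/N .
\end{equation}
Split the validation sample into three parts, each of size at least $\lfloor N/3\rfloor$.
\begin{enumerate}
\item Apply $\Pi$ to the empirical measure of the first part, and call the result $\nu_0$.
\item With the second part, run the rule of Theorem~\ref{thm:three} on $\nu_0,\nu_1,\dots,\nu_K$. Apply $\Pi$ to the winner to obtain the pilot $\mu_0$.
\item With the third part, compute the scores
\begin{equation}\label{eq:score}
S_j:=W_2^2(\nu_j,\mu_0)-2\MoM(\Phi_{\nu_j}),\qquad 1\le j\le K,
\end{equation}
and let $\hat\jmath$ be the first index minimizing $S_j$.
\end{enumerate}
Both $\nu_0$ and $\mu_0$ take countably many values, so the auxiliary choices raise no measurability issue.

\begin{theorem}[Oracle inequality with leading constant one]\label{thm:main}
For each $L\ge1$ there is a constant $A_L$, depending only on $L$, with the following property. Let $\mu\in\cC_L$ and $\nu_1,\dots,\nu_K\in\cP_2$, and set
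\[
\gamma_L:=\frac1{(L+4)(2L+4)},\qquad
\varepsilon:=A_L\Big(\frac\ell N\Big)^{\gamma_L},\qquad
s:=\sqrt{\frac{\CP(\mu)\,\ell}{N}} .
\]
Assume $\varepsilon\le1$. With probability at least $1-\delta$, the offset $B:=W_2^2(\mu_0,\mu)$ satisfies
\begin{equation}\label{eq:scores}
|S_j+B-e_j^2|\le\tfrac\varepsilon2\,e_j^2+C_0\,s\,(e_j+s)
\qquad\text{for all }1\le j\le K,
\end{equation}
and
\begin{equation}\label{eq:oracle}
W_2(\nu_{\hat\jmath},\mu)\le(1+\varepsilon)\min_{j\le K}W_2(\nu_j,\mu)+C_0\,s .
\end{equation}
\end{theorem}

The offset is unknown, but it cancels from every difference $S_j-S_k$. The scores therefore order two candidates correctly whenever their errors differ by more than a sufficiently large absolute multiple of $\varepsilon\max\{e_j,e_k\}+s$. In particular, ambient and latent smoothing can be compared without any assumption on the Jacobians or the reconstruction error of the encoder--decoder pair.

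Knowledge of $L$ is not needed asymptotically. Let $L_N\to\infty$ so slowly that $A_{L_N}N^{-\gamma_{L_N}/2}\to0$, and run the rule with $L=L_N$. Any fixed $\mu\in\bigcup_L\cC_L$ lies in $\cC_{L_N}$ for large $N$. If $\ell\le\sqrt N$, then \eqref{eq:oracle} holds for those large $N$ with $\varepsilon\to0$ and the same absolute constant $C_0$.

Because $K$ enters through its logarithm, the theorem also covers continuous families.

\begin{corollary}[Choosing a bandwidth, a representation, or a generator]\label{cor:families}
Let $\mu\in\cC_L$, and let $\mathcal F\subset\cP_2$ be fixed independently of the validation sample. Suppose that $K$ members of $\mathcal F$ form a $1/N$-net of $\mathcal F$ in $W_2$, and apply the rule to them. If $\varepsilon\le1$, then with probability at least $1-\delta$ the selected measure $\hat\nu$ satisfies
\begin{equation}\label{eq:family}
W_2(\hat\nu,\mu)\le(1+\varepsilon)\inf_{\nu\in\mathcal F}W_2(\nu,\mu)+C_0\,s .
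\end{equation}
The following are special cases, with $A\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Let $\hat\mu_n$ be the empirical measure of a training sample. For $i\le J$, let $f_i:\R^D\to\R^{d_i}$ be any encoder and $g_i:\R^{d_i}\to\R^D$ a decoder with $\sqrt{d_i}\,\mathrm{Lip}(g_i)\le A$. For the family
\[
(g_i)_\#\big((f_i)_\#\hat\mu_n*\mathcal N(0,\sigma^2\mathbf I_{d_i})\big),\qquad i\le J,\quad 0\le\sigma\le1,
\]
one can take $K\le J\lceil AN\rceil$. Ambient smoothing is the case $f_i=g_i=\mathrm{id}$.
\item If $\mathcal F=\{\nu_\theta:\theta\in[0,1]^p\}$ and $W_2(\nu_\theta,\nu_{\theta'})\le A\|\theta-\theta'\|_\infty$, one can take $K\le\lceil AN\rceil^p$.
\item Fix $\mu$ and $D$ with $m<D$, and consider ambient smoothing alone. Take $\delta=1/n$ and $N=\lceil n^{2/m}\log^2n\rceil$. For every sequence of training samples in $M$, the selected bandwidth $\hat\sigma$ satisfies, as $n\to\infty$,
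\[
\frac{W_2\big(\hat\mu_n*\mathcal N(0,\hat\sigma^2\mathbf I_D),\mu\big)}
{\inf_{0\le\sigma\le1}W_2\big(\hat\mu_n*\mathcal N(0,\sigma^2\mathbf I_D),\mu\big)}
\longrightarrow1\quad\text{in probability}.
\]
\end{enumerate}
\end{corollary}

Part (b) fits a $p$-parameter generator in $W_2$, without assuming that the model is correct, with remainder of order $\sqrt{p\log(AN)/N}$. In part (c), when $m\ge3$, the validation sample is polynomially smaller than the training sample.

\section{Proof of Main Theorems}\label{sec:proofs}

We first construct the pairwise tests. We then show that two nearby regular measures differ by an almost gradient displacement with a small Lipschitz constant. This yields the law of cosines, and the two results together give the oracle inequality.

\subsection{Proof of the Factor-Three Bound}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Put $s:=\sqrt{\CP(\mu)\ell/N}$. Fix $j<k$ and let $\Delta:=W_2(\nu_j,\nu_k)$. By quadratic Kantorovich duality \citep[Theorems~2.9 and~2.12]{villani2003}, there is a proper lower semicontinuous convex function $\varphi$ such that $\alpha:=|\cdot|^2-2\varphi\in L^1(\nu_j)$ and $\beta:=|\cdot|^2-2\varphi^*\in L^1(\nu_k)$ satisfy
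\[
\alpha(x)+\beta(y)\le|x-y|^2,\qquad\int\alpha\,d\nu_j+\int\beta\,d\nu_k=\Delta^2 .
\]
An optimal coupling $(X,Y)$ of $(\nu_j,\nu_k)$ has $Y\in\partial\varphi(X)$ almost surely. Define
\[
F(z):=\min_x\{2|z-x|^2-\alpha(x)\}=-2|z|^2+\min_x\{|x-2z|^2+2\varphi(x)\}.
\]
Since $|x-y|^2\le2|z-x|^2+2|z-y|^2$, we have
\begin{equation}\label{eq:two-duals}
F(z)+\alpha(x)\le2|z-x|^2,\qquad\beta(y)-F(z)\le2|z-y|^2 .
\end{equation}

We next bound the variance of $F$. The minimizer in its definition is $p(z)=\mathrm{prox}_\varphi(2z)$. The proximal map is nonexpansive, and its envelope is continuously differentiable \citep{moreau1965}. Hence $p$ is $2$-Lipschitz and $\nabla F(z)=4(z-p(z))$. In particular $F$ has at most quadratic growth. If $y\in\partial\varphi(x)$, then $p((x+y)/2)=x$, and so
\[
|\nabla F(z)|\le4|z-x|+4|2z-x-y|\le8\big(|z-x|+|z-y|\big).
\]
Couple $Z\sim\mu$ optimally with either $X$ or $Y$, and apply this bound at $(Z,X,Y)$. The Poincar\'e inequality gives
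\begin{equation}\label{eq:varF}
\sqrt{\Var_\mu F}\le16\sqrt{\CP(\mu)}\,\big(\Delta+\min\{e_j,e_k\}\big).
\end{equation}

Let $T:=\int F\,d\mu+\int\alpha\,d\nu_j$. Integrating \eqref{eq:two-duals} against optimal couplings yields
\[
T\le2e_j^2,\qquad\Delta^2-T\le2e_k^2 .
\]
Put $\hat T:=\MoM(F)+\int\alpha\,d\nu_j$. We say that $j$ \emph{loses} to $k$ if $\hat T\ge\Delta^2/2$, and that $k$ loses to $j$ otherwise. By \eqref{eq:mom} and \eqref{eq:varF}, with probability at least $1-e^{-\ell}$ the loser $i\in\{j,k\}$ satisfies
\[
\Delta^2/2\le2e_i^2+C_0s(\Delta+e_i).
\]
If $\Delta>2e_i$, this gives $\Delta^2\le4e_i^2+3C_0s\Delta$. In either case,
\begin{equation}\label{eq:loser}
\Delta\le2e_i+3C_0s .
\end{equation}

Let $r_j$ be the largest distance from $\nu_j$ to a candidate to which it loses, with $r_j=0$ if there is none. The rule outputs the first index $j^\circ$ minimizing $r_j$. Let $j^*$ be a best candidate. Apply \eqref{eq:loser} to the $K-1$ pairs containing $j^*$. With probability at least $1-(K-1)e^{-\ell}$, we get $r_{j^*}\le2e_*+3C_0s$. If $j^\circ\ne j^*$, one of the two loses to the other, so
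\[
W_2(\nu_{j^\circ},\nu_{j^*})\le\max\{r_{j^\circ},r_{j^*}\}=r_{j^*}.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of the Law of Cosines}

Throughout this subsection, $\mu_0=\rho_0\,\mathrm{vol}_{M_0}$ and $\mu=\rho\,\mathrm{vol}_M$ belong to $\cC_L$. The projections $\pi$, $P_y$, and $P_y^\perp$ refer to $M_0$. If $w=0$, Theorem~\ref{thm:cosine} follows at once from \eqref{eq:helmholtz} and the Poincar\'e inequality. We therefore assume $0<w\le w_L$, decreasing $w_L\le1$ finitely many times as needed. Set
\[
\eta:=w^{1/(2L+4)} .
\]
We write $\|\cdot\|_2$ for the norm in $L^2(\mu_0)$, and also for the $L^2$ norm of a random vector. Lipschitz constants refer to Euclidean distance. By (G1), bounds on intrinsic derivatives control them.

The first lemma turns closeness in $W_2$ into closeness of the manifolds and of the densities.

\begin{lemma}[Normal graph and density ratio]\label{lem:graph}
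The map $\pi|_M$ is a diffeomorphism onto $M_0$. Write its inverse as $y\mapsto y+q(y)$, where $q(y)\in N_yM_0$, and write $\pi_\#\mu=(1+\chi)\mu_0$. Then
\[
\|q\|_\infty+\mathrm{Lip}(q)+\|\chi\|_{C^{1/2}}\le C\eta,\qquad
\|q\|_2\le2w,\qquad W_2(\pi_\#\mu,\mu_0)\le2w .
\]
\end{lemma}

\begin{proof}
Let $z\in M$ and $d:=\min\{1,\dist(z,M_0)\}$. All the mass of $\mu$ in $B(z,d/2)$ must move a distance at least $d/2$. By (G1), $w^2\ge cd^{L+2}$. The same argument applies with the manifolds exchanged. Their Hausdorff distance is therefore at most $Cw^{2/(L+2)}=C\eta^4$.

Take $z\in M$, $y=\pi(z)$, and a unit vector $\zeta\in T_zM$. For small $t>0$, the chart at $z$ gives a point of $M$ of the form $z+t\zeta+O(t^2)$. Hence there is $y_t\in M_0$ with
\[
y_t-y=t\zeta+O(t^2+\eta^4).
\]
By (G2), $t|P_y^\perp\zeta|\le C(t^2+\eta^4)$. Choosing $t=\eta^2$ gives
\begin{equation}\label{eq:angle}
|P_y^\perp\zeta|\le C\eta^2 .
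\end{equation}
Exchanging the roles of $(M,z)$ and $(M_0,y)$ gives the symmetric estimate. The two manifolds thus have the same dimension. By (G3) and \eqref{eq:angle},
\begin{equation}\label{eq:dpi}
|D\pi(z)\zeta-\zeta|\le C\eta^2|\zeta|\qquad\text{for }\zeta\in T_zM .
\end{equation}
So $\pi|_M$ is a local diffeomorphism. Its image is open and closed, and therefore equals $M_0$.

Suppose that $z,z'\in M$ have the same projection $y$. Then $z'-z$ is normal to $M_0$ at $y$, and $|z'-z|\le C\eta^4$. Applying (G2) on $M$ and then \eqref{eq:angle},
\[
|z'-z|=|P_y^\perp(z'-z)|\le C\eta^2|z'-z|+C|z'-z|^2 .
\]
For small $w$ this forces $z'=z$. Thus $\pi|_M$ is a diffeomorphism. We have $\|q\|_\infty\le C\eta^4$, and \eqref{eq:dpi} gives $\mathrm{Lip}(q)\le C\eta^2$.

In charts, $\pi|_M$ has bounded second derivatives by (G3), and its differential is uniformly invertible. Its inverse therefore has bounded second derivatives. The Jacobian $\mathcal J$ of the inverse is consequently bounded and $C$-Lipschitz. Since
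\[
1+\chi(y)=\mathcal J(y)\,\rho(y+q(y))/\rho_0(y),
\]
the function $\chi$ is smooth, bounded by $C$, and $C$-Lipschitz. Also
\begin{equation}\label{eq:q-energy}
\int|q|^2(1+\chi)\,d\mu_0=\int\dist(z,M_0)^2\,d\mu(z)\le w^2 .
\end{equation}
Thus $W_2(\pi_\#\mu,\mu)\le w$, and $W_2(\pi_\#\mu,\mu_0)\le2w$.

Let $\kappa:=\max|\chi|$ be attained at $y$. On $B(y,r)$ with $r=c\kappa\le1$, the function $\chi$ has constant sign and modulus at least $\kappa/2$. Testing against the $1$-Lipschitz function $(r-|\cdot-y|)_+$ and using (G1), we obtain
\[
c\kappa^{L+2}\le W_1(\pi_\#\mu,\mu_0)\le2w .
\]
Hence $\kappa\le C\eta^2$. Interpolating with the Lipschitz bound gives $\|\chi\|_{C^{1/2}}\le C\eta$. We may now assume $|\chi|\le1/2$, and \eqref{eq:q-energy} gives $\|q\|_2\le2w$.
\end{proof}

Let $u$ be the mean-zero solution of $-\dv(\rho_0\nabla u)=\chi\rho_0$ on $M_0$, so that
\begin{equation}\label{eq:poisson}
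\int\langle\nabla u,\nabla\psi\rangle\,d\mu_0=\int\psi\chi\,d\mu_0\qquad\text{for all }\psi\in H^1(M_0).
\end{equation}
Define $v:=\nabla u+q:M_0\to\R^D$. The next lemma shows that $v$ nearly transports $\mu_0$ to $\mu$, and that it behaves like the ambient gradient of a function with small Hessian.

\begin{lemma}[An almost gradient displacement]\label{lem:field}
For all $y,y'\in M_0$,
\begin{equation}\label{eq:jet}
|v(y)-v(y')|\le C\eta|y-y'|,\qquad
|u(y')-u(y)-\langle v(y),y'-y\rangle|\le C\eta|y-y'|^2 .
\end{equation}
Moreover, $\|v\|_2\le Cw$, and $\mu':=(\mathrm{id}+v)_\#\mu_0$ satisfies $W_2(\mu',\mu)\le C\eta w$.
\end{lemma}

\begin{proof}
By (G4) and Lemma~\ref{lem:graph}, $\|u\|_{C^2}\le C\eta$. The second fundamental form is bounded, so $\nabla u$ is $C\eta$-Lipschitz as a map into $\R^D$. This and Lemma~\ref{lem:graph} prove the first inequality in \eqref{eq:jet}. Integrating $\nabla u$ along a minimizing geodesic and using (G1) gives
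\begin{equation}\label{eq:taylor}
|u(y')-u(y)-\langle\nabla u(y),y'-y\rangle|\le C\eta|y-y'|^2 .
\end{equation}
Since $q(y)$ is normal, (G2) gives $|\langle q(y),y'-y\rangle|\le C\eta|y-y'|^2$. The second inequality in \eqref{eq:jet} follows.

Let $(Y,Y')$ be an optimal coupling of $(\mu_0,\pi_\#\mu)$. By \eqref{eq:poisson} and \eqref{eq:taylor},
\[
\|\nabla u\|_2^2=\int u\chi\,d\mu_0=\E[u(Y')-u(Y)]\le2w\|\nabla u\|_2+C\eta w^2 .
\]
Hence $\|\nabla u\|_2\le Cw$ and $\|v\|_2\le Cw$.

Let $\Theta_t$, $0\le t\le1$, be the flow on $M_0$ of the smooth field $\nabla u/(1+t\chi)$. The densities $(1+t\chi)\rho_0$ solve the continuity equation for this field. Thus $\Theta_1$ pushes $\mu_0$ to $\pi_\#\mu$, and $\Theta_1+q\circ\Theta_1$ pushes $\mu_0$ to $\mu$. We have
\[
|\partial_t\Theta_t(y)|\le2|\nabla u(y)|+C\eta|\Theta_t(y)-y|,
\]
so Gronwall's inequality gives $|\Theta_t(y)-y|\le C|\nabla u(y)|$. The bounds on $\chi$, $\mathrm{Lip}(\nabla u)$, and $\mathrm{Lip}(q)$ then yield
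\[
|\partial_t\Theta_t(y)-\nabla u(y)|+|q(\Theta_1(y))-q(y)|\le C\eta|\nabla u(y)| .
\]
After integrating in $t$,
\[
|\Theta_1(y)+q(\Theta_1(y))-y-v(y)|\le C\eta|\nabla u(y)| .
\]
Taking the $L^2(\mu_0)$ norm proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cosine}]
Let $(X,Y)$ be the optimal coupling of $(\nu,\mu_0)$ that defines $b=b_\nu$, and write $h=h_\nu$. Jensen's inequality and \eqref{eq:helmholtz} give $\|\nabla h\|_2\le\|b\|_2\le a$. Set
\[
I:=\E\langle v(Y),X-Y\rangle=\int\langle b,v\rangle\,d\mu_0 .
\]

\emph{Upper bound for the distance to $\mu'$.} The pair $(X,Y+v(Y))$ couples $\nu$ and $\mu'$, so
\begin{equation}\label{eq:upper}
W_2^2(\nu,\mu')\le a^2-2I+\|v\|_2^2 .
\end{equation}

\emph{Lower bound for the distance to $\mu'$.} By the gluing lemma, we can construct $Y'\sim\mu_0$ on the same probability space so that $(X,Y'+v(Y'))$ is optimal for $(\nu,\mu')$. Put $I':=\E\langle v(Y'),X-Y'\rangle$. Since $(X,Y')$ couples $\nu$ and $\mu_0$,
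\begin{equation}\label{eq:lower}
W_2^2(\nu,\mu')=\E|X-Y'|^2-2I'+\|v\|_2^2\ge a^2-2I'+\|v\|_2^2 .
\end{equation}
The two couplings may be very different. We show that $I$ and $I'$ are nevertheless close. First,
\[
\|X-Y'\|_2\le W_2(\nu,\mu')+\|v\|_2\le a+Cw,\qquad\|Y-Y'\|_2\le2a+Cw .
\]
Next,
\[
I-I'=\E\langle v(Y),Y'-Y\rangle+\E\langle v(Y)-v(Y'),X-Y'\rangle .
\]
The variables $Y$ and $Y'$ have the same law, so $\E[u(Y')-u(Y)]=0$. By \eqref{eq:jet}, the first term has modulus at most $C\eta\|Y-Y'\|_2^2$. The second has modulus at most $C\eta\|Y-Y'\|_2\|X-Y'\|_2$. Hence
\begin{equation}\label{eq:II}
|I-I'|\le C\eta(a+w)^2 .
\end{equation}

\emph{Return to $\mu$.} By Lemma~\ref{lem:field}, $|W_2^2(\nu,\mu)-W_2^2(\nu,\mu')|\le C\eta w(a+w)$. Together with \eqref{eq:upper}--\eqref{eq:II}, this gives
\begin{equation}\label{eq:almost}
\big|W_2^2(\nu,\mu)-a^2+2I-\|v\|_2^2\big|\le C\eta(a+w)^2 .
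\end{equation}
Applied to $\nu=\mu_0$, it shows that $\big|w^2-\|v\|_2^2\big|\le C\eta w^2$.

\emph{Identification of the linear term.} Use \eqref{eq:helmholtz} with $\psi=u$ and \eqref{eq:poisson} with $\psi=h$:
\[
I=\int\langle\nabla h,\nabla u\rangle\,d\mu_0+\int\langle b,q\rangle\,d\mu_0
=\int h\chi\,d\mu_0+\int\langle b,q\rangle\,d\mu_0 .
\]
On the other hand, Lemma~\ref{lem:graph} and $\int h\,d\mu_0=0$ give
\[
\int\Phi_\nu\,d\mu=\int\big(h+\langle b,q\rangle\big)(1+\chi)\,d\mu_0
=I+\int\langle b,q\rangle\chi\,d\mu_0 .
\]
The last integral has modulus at most $C\eta aw$. Substitution in \eqref{eq:almost} proves \eqref{eq:cosine}.

\emph{Variance.} By \eqref{eq:dpi}, $h\circ\pi\in H^1(M)$ and $|\nabla_M(h\circ\pi)|\le2|\nabla h|\circ\pi$. Since $1+\chi\le2$, we get $\Var_\mu(h\circ\pi)\le8\CP(\mu)a^2$. The second term of $\Phi_\nu$ has second moment at most $2\|q\|_\infty^2a^2$. By (G4), we may assume $\|q\|_\infty^2\le\CP(\mu)$. The variance of the sum is therefore at most $2(8+2)\CP(\mu)a^2$.
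\end{proof}

\subsection{Proof of the Oracle Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $A_L$, we may assume that $\varepsilon\le1$ forces $N/\ell$ to exceed any given constant depending on $L$. In particular, \eqref{eq:mom} applies to each third of the sample, and (G4) gives $1/N\le s$.

\emph{The preliminary estimate.} Put $r:=(\ell/N)^{1/(L+4)}$. By (G1), $M$ can be partitioned into at most $Cr^{-L}$ sets $E$ of diameter at most $r$. Let $\bar\mu$ be the empirical measure of the first part. Matching as much mass as possible within each set gives
\[
W_2^2(\bar\mu,\mu)\le r^2+C\sum_E|\bar\mu(E)-\mu(E)| .
\]
The sum has expectation at most $Cr^{-L/2}N^{-1/2}\le Cr^2$. By the bounded differences inequality, with probability at least $1-e^{-\ell}$ it exceeds its expectation by at most $C\sqrt{\ell/N}\le Cr^2$. On this event, \eqref{eq:projection} gives $W_2(\nu_0,\mu)\le Cr$.

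\emph{The pilot.} Condition on the first part and apply Theorem~\ref{thm:three} to the $K+1$ candidates. Outside a further event of probability $Ke^{-\ell}$, \eqref{eq:projection} gives
\begin{equation}\label{eq:pilot}
w:=W_2(\mu_0,\mu)\le6\min\{e_*,Cr\}+C_0s .
\end{equation}
Since $s\le C\sqrt{\ell/N}\le Cr$, we have $w\le Cr\le w_L$ and $w^{1/(2L+4)}\le C(\ell/N)^{\gamma_L}$. With $a_j:=W_2(\nu_j,\mu_0)$, \eqref{eq:pilot} also gives
\begin{equation}\label{eq:aj}
a_j+w\le e_j+2w\le C_0(e_j+s)\qquad\text{for every }j .
\end{equation}

\emph{The scores.} Condition on the first two parts. By \eqref{eq:mom} and \eqref{eq:variance}, outside an event of probability $Ke^{-\ell}$,
\[
\Big|\MoM(\Phi_{\nu_j})-\int\Phi_{\nu_j}\,d\mu\Big|\le C_0\,s\,a_j\qquad\text{for every }j .
\]
Theorem~\ref{thm:cosine} and \eqref{eq:aj} now give
\[
|S_j+w^2-e_j^2|\le C(\ell/N)^{\gamma_L}(e_j^2+s^2)+C_0\,s(e_j+s).
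\]
Choose $A_L\ge2C$. This proves \eqref{eq:scores}. The total failure probability is at most $(2K+1)e^{-\ell}\le\delta$.

\emph{The selected candidate.} Write $\hat e:=e_{\hat\jmath}\ge e_*$. Comparing the score of $\hat\jmath$ with that of a best candidate, we get
\[
(1-\varepsilon/2)\,\hat e^2\le(1+\varepsilon/2)\,e_*^2+2C_0s(\hat e+s).
\]
For $\varepsilon\le1$, this implies $\hat e^2\le(1+\varepsilon)^2e_*^2+4C_0s(\hat e+s)$. Solving the quadratic inequality gives \eqref{eq:oracle}, with a larger absolute constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
The best member of the net has error within $1/N\le s$ of the infimum over $\mathcal F$. Hence \eqref{eq:family} follows from \eqref{eq:oracle}. In (a), using the same training point and the same Gaussian vector at two bandwidths shows that the measure is $A$-Lipschitz in $\sigma$. Uniform grids then give the nets in (a) and (b).

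For (c), let constants depend also on $D$, and put $e(\sigma):=W_2(\hat\mu_n*\mathcal N(0,\sigma^2\mathbf I_D),\mu)$. By (G1), balls of radius $cn^{-1/m}$ about the training points carry at most half of the mass of $\mu$. Therefore
\[
e(\sigma)\ge e(0)-\sigma\sqrt D\ge cn^{-1/m}-\sigma\sqrt D .
\]
We also claim that $e(\sigma)\ge c\sigma$ for $0<\sigma\le1$. Let $G$ be a standard Gaussian vector, and choose $R\ge1$ with $\mathbb P(|G|>R)\le1/4$. Fix $x\in M$ and $0<t\le1$. By (G1), the points of $B(x,R\sigma)$ within distance $t\sigma$ of $M$ are covered by $Ct^{-m}$ balls of radius $2t\sigma$. Each ball contains $x+\sigma G$ with probability at most $Ct^D$. Since $D>m$, a small fixed $t$ gives $\mathbb P(\dist(x+\sigma G,M)>t\sigma)\ge1/2$. This proves the claim.

The two bounds imply $\inf_\sigma e(\sigma)\ge cn^{-1/m}$. For the stated $N$ and $\delta$, we have $\ell=O(\log n)$, $\varepsilon\to0$, and $s=o(n^{-1/m})$. Now apply \eqref{eq:family}.
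\end{proof}

\section{Examples and Lower Bounds on Spheres}\label{sec:spheres}

Let $\lambda$ be the uniform probability measure on the unit sphere $\mathbb S^m\subset\R^{m+1}$. In this section, constants depend on $m$. Parts (b) and (c) below use the standard methods of Ingster and Le Cam \citep{ingster2003}.

\begin{theorem}[Limits of selection and of error estimation]\label{thm:limits}
For every $m\ge1$ there are $L$ and $c>0$ such that the following hold for all sufficiently large $N$.
\begin{enumerate}[label=(\alph*)]
\item For the target $\lambda$, there is a candidate $\nu$ with $W_2(\nu,\lambda)\ge cN^{-2/m}$ such that, for every validation sample, $\nu$ is strictly closer than $\lambda$ to the empirical measure of that sample.
\item For every estimator $\hat E$ based on $N$ observations, there is $\mu\in\cC_L$ such that $|\hat E-W_2(\lambda,\mu)|\ge cN^{-6/(m+8)}$ with probability at least $1/4$.
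\item There are two candidates in $\cC_L$ with the following property. For every selection rule, one of the two, taken as the target, makes the selected error at least $cN^{-1/2}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

For $m\ge5$, the rates in (a) and (b) are slower than $N^{-1/2}$. Part (a) shows that the held-out transport cost can reject the true distribution in favor of a contracted copy. Part (b) shows that the offset in \eqref{eq:scores} cannot be removed. Part (c) shows that the dependence of the remainder in \eqref{eq:oracle} on $N$ is optimal.

\begin{proof}
(a) Let $\nu$ be the image of $\lambda$ under $x\mapsto(1-t)x$, where $0<t<1$. Then $W_2(\nu,\lambda)=t$. For unit vectors $x$ and $z$,
\[
|(1-t)x-z|^2=(1-t)|x-z|^2+t^2 .
\]
Hence every measure $\bar\mu$ on the sphere satisfies
\[
W_2^2(\nu,\bar\mu)=W_2^2(\lambda,\bar\mu)-t\big(W_2^2(\lambda,\bar\mu)-t\big).
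\]
If $\bar\mu$ has at most $N$ atoms, caps of radius $c'N^{-1/m}$ about them carry at most half of the mass of $\lambda$. Thus $W_2^2(\lambda,\bar\mu)\ge2cN^{-2/m}$ for some $c>0$. Take $t=cN^{-2/m}$.

(b) For small $r$, choose $Q\asymp r^{-m}$ disjoint caps of radius $r$. In normal coordinates on each cap, place a copy $\psi_k$ of a fixed smooth, odd, compactly supported bump, rescaled to width $r$. Then $\int\psi_k\,d\lambda=0$ and $\|\nabla^i\psi_k\|_\infty\le Cr^{-i}$ for $i\le2$. The integrals $\int\psi_k^2\,d\lambda$ have a common value $V\asymp r^m$. For $\theta\in\{\pm1\}^Q$, define
\[
\mu_\theta:=\Big(1+r^2\sum_k\theta_k\psi_k\Big)\lambda .
\]
These measures and $\lambda$ lie in $\cC_L$ for some $L=L(m)$. Testing against the $C$-Lipschitz function $r\sum_k\theta_k\psi_k$ gives
\[
W_2(\lambda,\mu_\theta)\ge W_1(\lambda,\mu_\theta)\ge cr^3QV\ge cr^3 .
\]
Let $\theta,\theta'$ be independent and uniform. Under $\lambda^{\otimes N}$, the likelihood ratio of the uniform mixture of the $\mu_\theta^{\otimes N}$ has second moment
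\[
\E\Big(1+r^4V\sum_k\theta_k\theta_k'\Big)^N
\le\exp\big(QN^2r^8V^2/2\big)\le\exp(CN^2r^{m+8}).
\]
For $r=c'N^{-2/(m+8)}$ with $c'$ small, this is at most $2$. The mixture is then within total variation distance $1/2$ of $\lambda^{\otimes N}$. The quantity to be estimated is $0$ under $\lambda$ and at least $cr^3$ under every $\mu_\theta$. This proves (b).

(c) Let $\nu_\pm:=(1\pm tz_1)\lambda$ with $t=1/(4\sqrt N)$. Their means differ by $2t/(m+1)$, which is a lower bound for $W_2(\nu_+,\nu_-)$. Their relative entropy is at most their chi-square divergence, which is at most $8t^2$. By Pinsker's inequality, the two $N$-fold products are within total variation distance $1/2$. For one of the two targets, any rule therefore selects the wrong candidate with probability at least $1/4$.
\end{proof}

\section{Conclusion}

For a smooth positive density on a compact connected smooth manifold without boundary, Wasserstein errors are easier to compare than to measure. Up to a small relative error, the part of a squared error that is hard to estimate is common to all candidates. The rest consists of a known transport cost and one linear statistic. This gives a choice of bandwidth, representation, or generator whose true error matches the best available, up to a factor tending to one and a parametric remainder.

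The result has limitations. Once the pilot is available, each score requires one transport problem and one Poisson equation. The projection $\Pi$ that produces the pilot is a nonconvex problem, however, and we give no efficient algorithm for it. The exponent $\gamma_L$ is small and has not been optimized, and we do not claim that the factor $\log K$ is sharp. For targets with boundary or with noisy support, our only guarantee is the factor three of Theorem~\ref{thm:three}, under a Poincar\'e inequality.

\appendix
\section{Uniform Geometric Estimates}\label{app:geometry}

We verify (G1)--(G4) for $\mu\in\cC_L$. All derivative bounds are in operator norm, so the ambient dimension does not enter.

\emph{(G1).} The charts of Definition~\ref{def:class} are uniformly bi-Lipschitz, and $\rho$ is bounded above and below. This gives the volume bounds. It also gives $d_M(y,y')\le C|y-y'|$ when $|y-y'|<1/(2L)$. By the lower volume bound, a maximal $r$-separated subset of $M$ has at most $Cr^{-m}$ points. Taking $r=1/(8L)$ and using connectedness bounds the intrinsic diameter. The comparison of distances then holds for all pairs.

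\emph{(G2).} For a set of reach at least $1/L$, \citet[Theorem~4.18]{federer1959} gives $|P_y^\perp(y'-y)|\le\frac L2|y'-y|^2$.

\emph{(G3).} Fix $z_0$ near $M$ and let $y=\pi(z_0)$. For $z$ near $z_0$, we have $\pi(z)=y+\xi+\Psi_y(\xi)$, where $\xi$ solves
\[
\xi-P_y(z-y)-D\Psi_y(\xi)^{*}\big(P_y^\perp(z-y)-\Psi_y(\xi)\big)=0 .
\]
At $(z,\xi)=(z_0,0)$, the derivative of the left side in $\xi$ is $\mathrm{id}+O(\dist(z_0,M))$, and its derivative in $z$ is $-P_y$. Its second derivatives involve at most three derivatives of $\Psi_y$. The implicit function theorem gives (G3).

\emph{(G4).} Testing with a linear coordinate tangent at one point gives $\CP(\mu)\ge c$. For the upper bound, cover $M$ by boundedly many chart balls, chosen so that neighboring balls overlap in sets of measure at least $c$. The Euclidean Poincar\'e inequality controls the variance on each ball, and hence the difference between the means on neighboring balls. Connectedness gives $\CP(\mu)\le C$.

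The energy identity and the Poincar\'e inequality now give $\|u\|_{L^2(\mu)}\le C\|\chi\|_\infty$. In each chart the equation is uniformly elliptic. The coefficients of both its divergence and its nondivergence form are bounded in $C^1$. The local maximum estimate \citep[Theorem~8.17]{gilbarg2001} gives
\[
\|u\|_\infty\le C\big(\|u\|_{L^2(\mu)}+\|\chi\|_\infty\big).
\]
The interior Schauder estimate \citep[Theorem~6.2]{gilbarg2001} gives
\[
\|u\|_{C^{2,1/2}}\le C\big(\|u\|_\infty+\|\chi\|_{C^{1/2}}\big).
\]
For $m=1$, both estimates follow by integrating the equation directly. Combining the three bounds proves (G4).

\begin{thebibliography}{99}\small

\bibitem[Aamari and Levrard(2019)]{aamari2019}
E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Annals of Statistics}, 47:177--204, 2019.

\bibitem[Ambrosio et~al.(2019)]{ambrosio2019}
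L.~Ambrosio, F.~Stra, and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probability Theory and Related Fields}, 173:433--477, 2019.

\bibitem[Arora et~al.(2017)]{arora2017}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). In \emph{ICML}, 2017.

\bibitem[Bai et~al.(2019)]{bai2019}
Y.~Bai, T.~Ma, and A.~Risteski. Approximability of discriminators implies diversity in GANs. In \emph{ICLR}, 2019.

\bibitem[Baraud(2021)]{baraud2021}
Y.~Baraud. Tests and estimation strategies associated to some loss functions. \emph{Probability Theory and Related Fields}, 180:799--846, 2021.

\bibitem[Bellemare et~al.(2017)]{bellemare2017}
M.~G. Bellemare, I.~Danihelka, W.~Dabney, S.~Mohamed, B.~Lakshminarayanan, S.~Hoyer, and R.~Munos. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

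\bibitem[Birg\'e(2006)]{birge2006}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 42:273--325, 2006.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Divol(2022)]{divol2022}
V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probability Theory and Related Fields}, 183:581--647, 2022.

\bibitem[Federer(1959)]{federer1959}
H.~Federer. Curvature measures. \emph{Transactions of the AMS}, 93:418--491, 1959.

\bibitem[Gilbarg and Trudinger(2001)]{gilbarg2001}
D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[Goldman et~al.(2021)]{goldman2021}
M.~Goldman, M.~Huesmann, and F.~Otto. Quantitative linearization results for the Monge--Amp\`ere equation. \emph{Communications on Pure and Applied Mathematics}, 74:2483--2560, 2021.

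\bibitem[Hall(1983)]{hall1983}
P.~Hall. Large sample optimality of least squares cross-validation in density estimation. \emph{Annals of Statistics}, 11:1156--1174, 1983.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kato and Wang(2026)]{kato2026}
K.~Kato and B.~Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

\bibitem[Lee and Luo(2026)]{lee2026}
W.~Lee and W.~Luo. Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629, 2026.

\bibitem[Lugosi and Mendelson(2019)]{lugosi2019}
G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Foundations of Computational Mathematics}, 19:1145--1190, 2019.

\bibitem[Manole et~al.(2024)]{manole2024}
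T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 52:966--998, 2024.

\bibitem[Moreau(1965)]{moreau1965}
J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la SMF}, 93:273--299, 1965.

\bibitem[Moser(1965)]{moser1965}
J.~Moser. On the volume elements on a manifold. \emph{Transactions of the AMS}, 120:286--294, 1965.

\bibitem[Niles-Weed and Berthet(2022)]{nilesweed2022minimax}
J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics}, 50:1519--1540, 2022.

\bibitem[Niles-Weed and Rigollet(2022)]{nilesweed2022spiked}
J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28:2663--2688, 2022.

\bibitem[Peyre(2018)]{peyre2018}
R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV}, 24:1489--1501, 2018.

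\bibitem[Stone(1984)]{stone1984}
C.~J. Stone. An asymptotically optimal window selection rule for kernel density estimates. \emph{Annals of Statistics}, 12:1285--1297, 1984.

\bibitem[Vacher and Vialard(2022)]{vacher2022}
A.~Vacher and F.-X. Vialard. Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation. In \emph{NeurIPS}, 2022.

\bibitem[Villani(2003)]{villani2003}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Weed and Bach(2019)]{weed2019}
J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648, 2019.

\bibitem[Wegkamp(1999)]{wegkamp1999}
M.~H. Wegkamp. Quasi-universal bandwidth selection for kernel density estimators. \emph{Canadian Journal of Statistics}, 27:409--420, 1999.

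\bibitem[Yatracos(1985)]{yatracos1985}
Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13:768--774, 1985.

\end{thebibliography}
\end{document}
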